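# Exact Data Mining in the Newscast Model in Õ(√n) Cycles, with a Matching Lower Bound for Safe Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the newscast model, or uniform pull gossip, an agent publishes one short item per cycle and reads a few random items. It is never told who has read its own. Means are easy to approximate in this model, but the known exact methods cost each of the $n$ agents about $n$ bits of communication. We show that $\tilde O(\sqrt n)$ cycles and items of $O(\log n)$ bits suffice with high probability, when $n$ is known and the data values have $O(\log n)$ bits. This holds for the mean and for every other statistic that has a circuit of near-linear size and polylogarithmic depth. If the records carry keys $1,\dots,n$, the algorithm is also *safe*: no agent announces a wrong result, however many agents hold copies of the records. We prove that every safe algorithm with polylogarithmic traffic per agent and cycle needs $\tilde\Omega(\sqrt n)$ cycles for the sum, the maximum, the median, the mode and the number of distinct values. The cost of announcing these statistics safely is therefore $\tilde\Theta(\sqrt n)$ cycles.

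## 1 Introduction

Kowalczyk, Jelasity and Eiben [1] proposed to mine data that are scattered over a peer-to-peer network of unlimited size, with a single record at each node. Their agents communicate only by reading random samples of the items that other agents have published. They showed that the maximum is found quickly, that the mean is approximated quickly, and that classifiers can be built from means.

Two difficulties remained. The first is exactness. Some items are read more often than others, so the fast averaging algorithms return a randomly weighted mean. Cumulative averaging repairs this slowly: its error after $T$ cycles is of order $(nT)^{-1/2}$, so it takes about $n$ cycles to resolve the contribution of one agent. The second is termination. Even for the maximum, nothing tells an agent that it has the final answer. Behind both lies a more general question: what can such a collective compute exactly, and how fast?

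We show that $n$ agents can act as an exact parallel computer with about $\sqrt n$ processors. A circuit of size $S$ and depth $d$ is evaluated with high probability in $\tilde O(S/\sqrt n+d)$ cycles, where $\tilde O$ hides powers of $\log n$ (Theorem 1). The records need keys $1,\dots,n$, and then the algorithm never announces a wrong value, even if the records are replicated. For known $n$, keys can be dispensed with at the price of a small error probability and $\tilde O(\sqrt n)$ more cycles (Theorem 2).

We then show that this throughput is optimal among safe algorithms. If the result is sensitive to $s$ of the records, and the traffic per agent and cycle is polylogarithmic, then $\tilde\Omega(s/\sqrt n)$ cycles are necessary (Theorem 3). Nothing is assumed about the content of the items or the memory of the agents. The lower bound does not cover algorithms that only have to be right for one known number of agents.

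Push-sum [2] averages quickly because every message is delivered exactly once, which is not the case here. The methods we know that do without this property are either approximate [3] or deliver $n$ pieces of information to every agent. Examples of the latter are all-to-all dissemination [4] and the recent pull-with-memory protocol [5], whose messages are vectors of length $n$. Su and Vu [6] approximate frequency moments by gossip, and compute them exactly with sorting networks in a model where messages can be routed. Araya and Sudo [7] detect duplicate ranks in population protocols by spreading about $\sqrt n$ ranks at a time and waiting for birthday collisions. We use both ideas. Our contribution to the algorithm is a way to compose arbitrarily many layers of such meetings.

Safety is related to duplicate-insensitive aggregation [8]. Polynomial lower bounds are known for the minimum in directed networks of unknown diameter [9] and for the sum under crashes [10]. They use specially constructed networks and two-party communication complexity. In uniform gossip about $n$ messages cross every balanced cut in each cycle, so this method does not apply directly (see [6]). We count meetings instead.

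Section 2 specifies the model. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 applies both to data mining tasks, and Section 6 concludes.

## 2 The Model of Computation

### 2.1 Specifications

Computation proceeds in cycles. In each cycle every agent receives $c\ge1$ items, drawn independently and uniformly from those published in the previous cycle, and then publishes one item of $b$ bits. Nothing is received in the first cycle. We call the receipt of one item a *reading*. The agents run a common program, know the cycle number and have private coins. Our algorithms use only one reading per cycle.

The data form a *table* $x=(x_1,\dots,x_n)$ of $w$-bit values, where $w\ge\log_2 n$. The pair $(i,x_i)$ is the *record* with *key* $i$. A collective *stores* $x$ if every agent holds one record and every record is held by at least one agent. The agents know $n$, but not the size of the collective. Running time is measured on the *plain* collective, which has one agent per record.

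An agent may *announce* a value. An algorithm is *safe* for a function $f$ if, for every table $x$ and every collective that stores $x$, the probability that some agent ever announces a value other than $f(x)$ is at most $1/3$.

A *word* has $O(w)$ bits. A *circuit* is an acyclic network of gates, each of which computes an arbitrary word from two words. Its size is the number of gates. The inputs and the gate outputs are called *wires*, and one wire is the output of the circuit. We assume that a wire feeds at most two gate inputs, which costs only constant factors in size and depth [11]. All circuits have size polynomial in $n$.

### 2.2 An Example: Announcing the Maximum

If every agent publishes the largest value it has seen, then all agents have the maximum after $O(\log n)$ cycles with high probability. Announcing it at that moment is not safe, because a larger value may be hidden among the replicas of other records. A safe solution attaches to each item the set of keys that have contributed to it, and waits until this set is complete. That takes $n$ bits per item. We will see that with short items the true cost is $\tilde\Theta(\sqrt n)$ cycles.

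### 2.3 Conventions

Let $L=\lceil\log_2 n\rceil$, and let $n$ be sufficiently large. *With high probability* (w.h.p.) means with probability at least $1-n^{-\kappa}$, for any desired constant $\kappa$. We take union bounds over polynomially many such events without comment.

We use two standard tail bounds. A sum $X$ of independent indicators with mean $\mu$ satisfies, w.h.p.,

$$|X-\mu|=O(\sqrt{L\mu}+L).\tag{1}$$

If events are revealed one after another, and their conditional probabilities given the past always sum to at most $\mu$, then

$$\Pr[\text{at least }a\text{ of them occur}]\le(e\mu/a)^a.\tag{2}$$

## 3 Calculating Exact Statistics

Throughout this section $k$ is the power of two with $\sqrt n/(2L^6)<k\le\sqrt n/L^6$, and

$$M=n/k^2=\Theta(L^{12}).$$

The starting point is simple. Suppose that $k$ wire values are each published by about $n/k$ agents. Then about $M$ agents read both inputs of a given gate in two consecutive cycles. These agents can evaluate the gate and spread its value in turn.

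Unfortunately this cannot just be repeated. The number of copies of an output is proportional to the *product* of the numbers of copies of the inputs. Random deviations grow from layer to layer, until some wires disappear and others flood the network. An agent sees far too few items to notice this.

We therefore separate the carriers of the values from the values themselves. The carriers are produced afresh for each batch of gates, by a process that ignores the values and yields almost exactly $n/k$ carriers per wire. The values are picked up along the way.

### 3.1 Copying

The basic step resembles a Pólya urn. Each agent independently either creates an item or stays idle. For the next $O(L)$ cycles, agents that have an item publish it, and an idle agent adopts the first such item that it reads.

For a set $E$ of possible items, let $m(E)$ be the expected number of agents that create an item in $E$. Let $X(E)$ be the number that hold one at the end. Copying multiplies all these counts by nearly the same factor.

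**Lemma 1.** *Suppose that the expected number of created items is at least $L^2$, and fix polynomially many sets $E$. W.h.p. every agent ends with an item, and there is a number $Z\ge1$ such that all these sets satisfy*

$$\bigl|\sqrt{X(E)/Z}-\sqrt{m(E)}\bigr|=O(L^{3/2}).$$

*In particular, if $m(E)\ge L^4$ then $X(E)=Z\,m(E)\exp\bigl(\pm O(L^{3/2}/\sqrt{m(E)})\bigr)$.*

**Proof.** W.h.p. some item is created, and pulling informs all agents within $O(L)$ cycles w.h.p. [12].

Let $I_s$ be the number of idle agents, and $X_s$ the number of holders of $E$, after $s$ copying cycles. Given the past, $X_{s+1}-X_s$ is binomial with parameters $I_s$ and $X_s/n$. Put $Z_s=\prod_{s'<s}(1+I_{s'}/n)$, which does not depend on $E$, and $Y_s=X_s/Z_s$. Since $Z_s\ge1$, bound (1) gives

$$|Y_{s+1}-Y_s|=O(\sqrt{LY_s}+L).$$

Considering the cases $Y_s\ge L$ and $Y_s<L$, we get $|\sqrt{Y_{s+1}}-\sqrt{Y_s}|=O(\sqrt L)$. In the same way $|\sqrt{Y_0}-\sqrt{m(E)}|=O(\sqrt L)$. It remains to add up $O(L)$ such terms. ∎

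### 3.2 Collecting

There are $k$ *ports*, numbered $1,\dots,k$. A *token* is a pair (port, word). Tokens are ordered first by port and then by word. An item consists of a *class*, which is a dyadic interval of ports, and either a blank or a token whose port lies in the class.

Put $\delta=L^{-2}$. Initially each agent knows at most $L$ tokens. It creates an item with any particular one of them with probability $\delta$, creates a blank item with probability $1/k$, and otherwise stays idle. All these items have the class $\{1,\dots,k\}$. They are copied as in Section 3.1.

The agents then run $J+J'$ *levels*, where $J=\log_2k$ and $J'=\lceil3\log_2L\rceil+4$. In a level, every agent publishes its current item twice, so that every agent obtains two independent samples `u` and `v`. It then discards its item and creates a new one by the following rule, and the new items are copied.

```
NewsItem merge(u, v) {
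    if (u.class != v.class) return IDLE;
    G = u.class;
    if (G has more than one port) G = a random half of G;
    t = smallest token of u and v with port in G, or BLANK if none;
    return (G, t);
}
```

After $J$ levels every class is a single port. Class sizes are squared in each level, so their relative errors double. However, an error made at level $j$ is only about $2^j/\sqrt n$, and it is subsequently amplified by about $k/2^j$. All levels thus contribute about $k/\sqrt n$ each, which is what allows $k$ to be almost $\sqrt n$.

**Lemma 2.** *Suppose that each port has at most $L$ tokens, that each token is known to between $M/2$ and $2M$ agents, and that no agent knows more than $L$ tokens. The procedure takes $O(L^2)$ cycles, and w.h.p. it ends as follows.*

*(a) Every port is the class of $(1+o(1))\,n/k$ agents.*

*(b) If a port has tokens, all but a fraction $O(L^{-9})$ of these agents carry its smallest token.*

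**Proof.** There are $O(L)$ levels of $O(L)$ cycles each. After $j$ levels there are $K_j=\min(2^j,k)$ classes. Let $a_G$ be the fraction of agents with class $G$. For a token $\tau$, let $q_\tau$ be the fraction that carry $\tau$ among the agents whose class contains its port. Primes denote values after the next level.

*Class sizes.* Let $D_j=\ln(\max_Ga_G/\min_Ga_G)$, so $D_0=0$. If the class $G'$ arises from $G$, then $m(G')=\gamma na_G^2$, where $\gamma=1/2$ for $j<J$ and $\gamma=1$ afterwards. As long as $D_j\le1$ we have $m(G')=\Theta(n/K_j^2)=\Omega(M)$, and Lemma 1 gives

$$D_{j+1}\le2D_j+O(L^{3/2}\,2^j/\sqrt n).$$

By induction $D_j=O(j\,2^jL^{3/2}/\sqrt n)$. Since $2^{J+J'}=O(kL^3)=O(\sqrt n/L^3)$, this is $O(L^{-1/2})$ at all levels. This proves (a).

*Tokens during the first $J$ levels.* Initially each token is created $\Theta(\delta M)$ times in expectation. The expected total is $n/k+O(\delta LkM)=\Theta(kM)$. So Lemma 1 gives $q_\tau=\Theta(\delta/k)$ for $j=0$. Assume inductively that after $j<J$ levels all tokens satisfy

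$$\frac{\delta2^j}{kL}\le q_\tau\le C_0\,\frac{\delta2^j}{k},\tag{3}$$

where $C_0$ is twice the constant in the initial upper bound.

Let $G'$ be the half that contains the port of $\tau$. Let $\sigma$ be the sum of $q_{\tau'}$ over the tokens $\tau'<\tau$ with ports in $G'$. A newly created item of class $G'$ carries $\tau$ with probability

$$\tilde q=(1-\sigma)^2-(1-\sigma-q_\tau)^2=q_\tau(2-2\sigma-q_\tau).$$

The ports of $G'$ have at most $Lk/2^{j+1}$ tokens, so (3) gives $\sigma+q_\tau=O(\delta L)=O(1/L)$. The expected number of created items that carry $\tau$ is therefore

$$m(G')\,\tilde q=\Omega\Bigl(\frac n{4^j}\cdot\frac{\delta2^j}{kL}\Bigr)=\Omega(\delta M/L)=\Omega(L^9).$$

By Lemma 1, $q'_\tau=\tilde q\exp(\pm O(L^{-3}))$. Hence

$$2q_\tau\,(1-O(1/L))\le q'_\tau\le2q_\tau\,(1+O(L^{-3})).$$

Over at most $L$ levels, $q_\tau/2^j$ thus rises by at most a factor $1+o(1)$ and falls by at most a constant factor. This maintains (3), and shows that $q_\tau=\Theta(\delta)$ after $J$ levels.

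*Tokens during the last $J'$ levels.* Let $\tau$ be the smallest token of its port, and put $\varepsilon=1-q_\tau$. A new item of this class lacks $\tau$ exactly when both samples lack it, which has probability $\varepsilon^2$. The class has $m=\Theta(M)$. Applying Lemma 1 to the class and to its items without $\tau$, we get

$$\sqrt{\varepsilon'}\le\varepsilon+\eta,\qquad\text{where }\eta=\Theta(L^{3/2}/\sqrt M)=\Theta(L^{-9/2}).$$

So $y=\varepsilon+\eta$ satisfies $y'\le y^2+\eta$. Put $\theta=1+\eta L^2$. While $y\ge1/L$ we have $\theta y'\le(\theta y)^2$, and initially $\theta y\le\exp(-\Omega(L^{-2}))$. Hence $y$ drops below $1/L$ within $\lceil3\log_2L\rceil$ levels, and it stays there. Three more levels give $y=O(\eta)$. The last level gives $\varepsilon=O(\eta^2)=O(L^{-9})$. ∎

### 3.3 Evaluating a Circuit

The conclusion of Lemma 2 does not depend on where between $M/2$ and $2M$ the initial counts were. Deviations are therefore erased in every batch.

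**Theorem 1.** *Let $f$ be computed by a circuit of size $S$ and depth $d$. There is an algorithm with items of $O(w)$ bits that never announces a value other than $f(x)$, in any collective that stores $x$. In the plain collective, w.h.p. all agents announce $f(x)$ within*

$$O\Bigl(\frac S{\sqrt n}\log^8n+d\log^2n+\log^{12}n\Bigr)\text{ cycles.}$$

**Proof.** In an *input phase* of $\lceil M\rceil$ readings, every agent publishes its record and keeps the records that it reads. The agents that keep the value of a wire are its *holders*. By (1), w.h.p. each input wire has between $M/2$ and $2M$ holders.

Divide the gates of each depth into batches of at most $k/2$ gates. There are at most $2S/k+d$ batches, and they are processed in order of depth.

In a batch, each gate is given two ports, one for each input. The token of a port contains the value of the wire that feeds it, and is known to the holders of that wire. The agents run the collecting procedure. (An agent that knows more than $L$ tokens uses only $L$ of them.) Then they publish their items twice more. If an agent reads first the token of the left port of a gate and then the token of its right port, it evaluates the gate and becomes a holder of its output wire.

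Suppose that the hypotheses of Lemma 2 hold for the batch. Then the agents become holders of a given gate independently, each with probability $(1+o(1))/k^2$. W.h.p. the gate thus gets between $M/2$ and $2M$ holders.

It remains to check that no agent knows more than $L$ tokens. Fix an agent and a batch, and suppose that the earlier batches ended as in Lemma 2. The batch uses at most $k$ wires. The agent acquires an input wire with probability $1/n$ in each of $\lceil M\rceil$ readings, and a gate wire with conditional probability at most $2/k^2$. These probabilities sum to at most $2/k$. By (2), w.h.p. the agent holds fewer than $L/2$ of the wires, and each wire supplies at most two tokens. By induction, all batches succeed w.h.p.

Finally, the holders of the output wire spread its value in $O(L)$ cycles, and every agent that has this value announces it. The running time is $O(M+(S/k+d)L^2)$, as claimed.

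In any execution, with any number of agents, a value is attached to a wire only by copying it or by evaluating the gate on values attached to its inputs. So every such value is correct. ∎

To terminate with probability one in every collective, the agents can also append their own records to all items, and announce as soon as they have seen all $n$ keys.

### 3.4 Data without Keys

In the setting of [1], an agent holds just a value. We can supply the keys by hashing, because collecting also resolves conflicts and detects empty cells.

**Theorem 2.** *Let $n$ anonymous agents know $n$ and hold one $w$-bit value each. Let $f$ be a symmetric function of these values, with a circuit of size $S$ and depth $d$. With items of $O(w)$ bits, w.h.p. all agents obtain the exact value of $f$ within $\tilde O(\sqrt n+S/\sqrt n+d)$ cycles.*

**Proof.** Each agent draws a random tag of $O(L)$ bits, and w.h.p. the tags are distinct. Its *entry* is the pair (tag, value). There are $Q=\Theta(L)$ arrays of $n$ cells, and in each array the agent assigns its entry to a random cell. W.h.p. no cell gets more than $L$ entries. An entry is alone in its cell with probability at least $1/e$, so w.h.p. every entry is alone in some array. Define the *content* of a cell as its smallest entry, or a special largest word $\infty$ if it has none.

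For each array we run an input phase, in which the agents publish their entries with the chosen cells. Then we take $k$ cells at a time as ports, with their entries as tokens. W.h.p. each token has between $M/2$ and $2M$ holders. An agent reads at most $O(L/k)$ of these tokens in expectation, and hence at most $L$ w.h.p., by (2). So Lemma 2 applies.

After collecting, the items are published twice more. An agent that reads the same class twice keeps the smaller of the two words, where a blank counts as $\infty$. We call this a *trial* of the cell. Each agent becomes a holder of the trial with probability $(1+o(1))/k^2$, so w.h.p. there are between $M/2$ and $2M$ holders. No holder has a word smaller than the content. By Lemma 2(b), the expected number with a larger word is $O(ML^{-18})=o(1)$. Thus, whatever happened in earlier trials, all holders are right with probability at least $1/2$. We run $Q$ trials of every cell, so that w.h.p. each cell has a trial in which all holders are right.

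We now treat the trials as input wires and proceed as in Theorem 1. The $Q$ trials of a cell are first combined by a tree of minimum gates. Within these trees, holders of the same wire may disagree. This does not affect the numbers of holders: tokens are compared by port first, so Lemma 2 applies with the words erased. At the root of the tree every holder has the true content, because one leaf is always right and no leaf is ever too small.

The rest of the circuit sorts the $Qn$ contents by a sorting network [13], replaces repeated entries by $\infty$, and sorts again. The first $n$ positions now hold the $n$ entries, and we apply the circuit for $f$ to their values. The added gates have total size $\tilde O(n)$ and depth $O(L^2)$. The input phases and trials take $O(QM+Q^2L^2n/k)=\tilde O(\sqrt n)$ cycles. ∎

## 4 The Cost of Announcing

Call a key $i$ *sensitive* at $x$ if changing $x_i$ alone can change $f(x)$. Let $s(f,x)$ be the number of sensitive keys, and put $\beta=b+L+1$.

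**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that an algorithm is safe for $f$, and that in the plain collective for $x$ some agent announces $f(x)$ within $T$ cycles with probability greater than $2/n$. Then*

$$T\ \ge\ \frac{s(f,x)}{C\,c\,\beta^{5/2}\sqrt n}.$$

The idea is that a short item can vouch for only a few of the possible large sets of records. To assemble one of these sets, items about its members have to meet. This is unlikely unless the members have been published about $\sqrt n$ times, and there is room for only about $\sqrt n$ such records per cycle. We first make "vouch for" precise.

### 4.1 What an Item Depends On

Fix $x$ and assume $T\le n$, since otherwise there is nothing to prove. For the analysis, we add two fields to each item, which its readers ignore: the cycle number, and a *flag* telling whether the publisher has announced $f(x)$. There are at most $2^\beta$ such items.

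Let $Y$ be a set of keys. By induction on the cycle, call an item *derivable from $Y$* if it is published with positive probability by an agent that holds a record $(i,x_i)$ with $i\in Y$ and is fed some sequence of items derivable from $Y$. Define

$$A(z)=\{i: z\text{ is not derivable from }\{1,\dots,n\}\setminus\{i\}\}.$$

This set is determined by the item $z$ and does not depend on the execution. If an agent with key $i$ has received $z_1,\dots,z_p$ and publishes $z$, then the definition gives, almost surely,

$$A(z)\subseteq\{i\}\cup A(z_1)\cup\dots\cup A(z_p).\tag{4}$$

The next lemma is a replay argument of the kind familiar from anonymous networks (compare [14]). It is the only place where safety is used.

**Lemma 3.** *If the algorithm is safe and $z$ is flagged, then $A(z)$ contains every key that is sensitive at $x$.*

**Proof.** Suppose that $z$ is derivable from $Y=\{1,\dots,n\}\setminus\{i\}$. Suppose also that $x'$ differs from $x$ only at $i$ and that $f(x')\ne f(x)$. Consider $N$ agents, with $N/n$ copies of each record of $x'$.

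The *history* of an agent consists of its record and the items it has received and published. Consider the histories that have positive probability for a record with key in $Y$ and received items derivable from $Y$. We claim that, with probability tending to one as $N\to\infty$, each of them is the history of a fraction of the agents that is bounded away from zero.

This is clear before the first cycle. If it holds after cycle $t$, then every item of cycle $t$ that is derivable from $Y$ is published by such a fraction. Hence the agents with a given history independently extend it in any prescribed admissible way, with probability bounded away from zero. The law of large numbers gives the claim for cycle $t+1$.

So, with probability tending to one, some agent publishes $z$ and has announced $f(x)\ne f(x')$. This contradicts safety. ∎

### 4.2 Counting Meetings

Theorem 3 follows at once from Lemma 3 and the next lemma.

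**Lemma 4.** *In the plain collective, with probability at least $1-2/n$, every item $z$ published in the first $T$ cycles satisfies $|A(z)|\le C\,c\,\beta^{5/2}\,T\sqrt n$.*

**Proof.** We may assume $\sqrt n\ge1296\,c\beta^{5/2}$, since otherwise the bound exceeds $n$ for $C\ge1296$. Put

$$r=2\beta+1,\qquad R=4r^2,\qquad h=\Bigl\lfloor\frac{\sqrt{\beta n}}{18\,cR}\Bigr\rfloor.$$

Since $R\le36\beta^2$, we have $h\ge\sqrt n/(1296\,c\beta^{3/2})\ge\beta$.

*Bookkeeping.* We maintain two growing sets of keys $B\subseteq H$, initially empty. The set $H$ contains the keys that we have written off. The set $B$ is a part of $H$ that has a short description. Within each cycle we first reveal the readings and then process the published items, both in a fixed order. A published item $z$ is processed as follows.

1. Let $D$ consist of the $R$ smallest keys of $A(z)\setminus B$, or all of them if there are fewer. Call $D$ a *window*.
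2. While $|D\setminus H|\ge r$, add the $r$ smallest keys of $D\setminus H$ to $H$. Call these $r$ keys a *group*.
3. If $|D|=R$, call the window *full*, add $D$ to both $B$ and $H$, and return to step 1.
4. Otherwise, call $D\setminus H$ the *load* of this copy of $z$. Add to $H$ every key that has now been in $h$ loads.

A load has fewer than $r$ keys, and a key is in at most $h$ loads. Groups are pairwise disjoint, and so are full windows. After $z$ has been processed, $A(z)$ is contained in the union of $H$ and its load. It therefore suffices to show that $|H|<4nTr/h$ at the end, since $4nTr/h+r=O(c\beta^{5/2}T\sqrt n)$.

Say that an agent *knows* its own key and the keys in the loads of the items it has read. By (4), when it publishes $z$, it knows all keys of $A(z)\setminus H$. In particular, it knows all keys in the load of $z$ and in any group formed from $z$.

*Collisions are rare.* For a fixed key, the conditional probabilities of reading an item with that key in its load sum to at most $ch$. By (2), there are at least $6ch$ such readings with probability at most $(e/6)^{6ch}\le n^{-6}$. So, except with probability $n^{-5}$,

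$$\text{no key is ever known to more than }6ch\text{ agents.}\tag{5}$$

Let $D$ be a fixed set of at most $R$ keys. A reading is a *collision for $D$* if (5) has not yet been violated, the reader already knows a key of $D$, and the load of the item meets $D$.

In any cycle, at most $6c^2hR$ readings satisfy the first two conditions. Each satisfies the third with probability $\ell/n$, where $\ell$ is the number of items of the previous cycle whose loads meet $D$. Over all cycles, the numbers $\ell$ sum to at most $hR$. The conditional probabilities of collisions for $D$ thus sum to at most

$$6c^2h^2R^2/n\le\beta/54.$$

By (2), for a fixed list of $g$ such sets,

$$\Pr[\text{at least }\beta g\text{ readings are collisions for a set in the list}]\le(e/54)^{\beta g}\le2^{-4\beta g}.\tag{6}$$

*Groups need collisions.* Suppose that (5) holds, and consider a group $U$. We follow the execution while maintaining a partition of $U$, initially into singletons. Whenever an agent that knows keys in one part reads a load with keys in another part, we merge the two parts and call this reading a *link* of $U$.

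By induction, the keys of $U$ known to any one agent lie in a single part. The same holds for the keys of $U$ in any one load, since its publisher knows them. Some agent eventually knows all of $U$, so $U$ has exactly $r-1=2\beta$ links. Each of them is a collision for the window from which $U$ was taken. Groups are disjoint and a load has at most $2\beta$ keys, so a reading is a link of at most $2\beta$ groups.

*A large $H$ gives an unlikely list.* Suppose in addition that $|H|\ge4nTr/h$. Let $m$ be the number of groups and $j$ the number of full windows, so that $jR=|B|\le|H|$.

Step 4 has added at most $nTr/h\le|H|/4$ keys to $H$. Step 3 has added at most $jr\le|H|/4$ new keys. The remaining keys were added in groups, so $mr\ge|H|/2\ge jR/2$. This gives

$$m\ge1\qquad\text{and}\qquad j\le m/(2r).$$

Select groups one at a time, as long as some group has at least $\beta$ links that are not links of a group already selected. Let $g\ge1$ be the number of selected groups and $\Lambda$ the set of their links. Then $\beta g\le|\Lambda|\le2\beta g$. When the selection stops, each of the $m$ groups has more than $\beta$ links in $\Lambda$. Hence $m\beta<2\beta|\Lambda|$, and so $m<4\beta g<2rg$. It follows that $j\le g$.

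The windows of the selected groups form a list of $g$ sets with at least $\beta g$ collisions. This list has a short description. The successive values of $B$ are determined by the sequence of the $j$ items that produced the full windows, which we pad to length $g$. Any window is then determined by one item and by the number of full windows that preceded it, which is less than $n$. So the list belongs to a family, fixed in advance, of at most

$$(2^\beta)^g\,(n2^\beta)^g\le2^{3\beta g}$$

lists. By (6), the probability that such a list exists for some $g$ is at most $\sum_{g\ge1}2^{-\beta g}\le1/n$. Adding the probability that (5) fails completes the proof. ∎

## 5 Illustrative Examples: Summaries and Naive Bayes

The sum and the maximum are computed by a tree of $n-1$ gates. The median, the mode and the number of distinct values are computed by a sorting network followed by prefix computations, in size $\tilde O(n)$ and polylogarithmic depth.

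Each of these functions has a table with $\Omega(n)$ sensitive keys. For the sum and the maximum, take the all-zero table. For the median and the number of distinct values, take distinct values. For the mode, take two values whose frequencies are as equal as possible. Theorems 1–3 now give the following.

**Corollary.** *Let $w=O(\log n)$. The sum, the maximum, the median, the mode and the number of distinct values can be announced safely with $O(\log n)$-bit items, in $\tilde O(\sqrt n)$ cycles w.h.p. If $b$ and $c$ are polylogarithmic, every safe algorithm for one of these functions needs $\tilde\Omega(\sqrt n)$ cycles on some table. Without keys and with $n$ known, all five can be computed exactly in $\tilde O(\sqrt n)$ cycles w.h.p.*

Now let each record be a labeled example, with polylogarithmically many attributes and classes, and let items have polylogarithmic size. The Naive Bayes prediction for a fixed query is a function of polylogarithmically many counts, so it can be announced safely in $\tilde O(\sqrt n)$ cycles. This is optimal. Take two equally large classes in which all examples agree with the query. Relabeling any example of the class that wins the tie changes the prediction, so $n/2$ keys are sensitive.

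Theorem 1 also reaches beyond what a few averages can express. Suppose that the attributes take polynomially many values, so that the model may have $n$ or more nonzero parameters. No agent can receive such a model in $\tilde O(\sqrt n)$ cycles. But a circuit can sort the examples by each attribute, attach the relevant counts to every example by prefix sums, classify all examples and count the mistakes. It has size $\tilde O(n)$ and polylogarithmic depth. The collective thus obtains the exact training error in $\tilde O(\sqrt n)$ cycles, while the model itself stays distributed.

## 6 Summary and Conclusions

A collective of $n$ agents that only read random short items can evaluate about $\sqrt n$ gates per cycle exactly. This brings exact averaging, and data mining tasks with small shallow circuits, down to $\tilde O(\sqrt n)$ cycles. Conversely, with polylogarithmic traffic a safe algorithm can account for only $\tilde O(\sqrt n)$ sensitive records per cycle. For the maximum the gap is exponential: it is found in $O(\log n)$ cycles, but announcing it safely takes $\tilde\Theta(\sqrt n)$.

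The results are asymptotic, and we have not tried to make the logarithmic factors practical. The running times assume a static collective, and we make no claim about privacy. The lower bound uses the requirement that no agent errs in a collective of any size. We do not know whether an algorithm that is tuned to a known number of agents, and may err with small probability, can compute the exact mean in much fewer than $\sqrt n$ cycles with polylogarithmic items.
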